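\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\ESC}{\mathit{ESC}}

\begin{document}

\title{A Short Proof of the Escape Criterion for Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stromberg showed that a point $e$ of a polyhedron is nearest to $p$ exactly when no feasible move leads from $e$ toward the projection of $p$ onto the affine hull of a face through $e$. He also showed that only the smallest such face and those of one higher dimension need be tested. We obtain both results from a single linear identity, with no assumption on the polyhedron or its inequalities. We then give a brief proof that the associated algorithms terminate, and an example showing that their original stopping rule needs a small repair.
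\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 90C20, 52B11, 65K05

\section{Introduction}

Fix a point $p\in\R^n$ and a nonempty polyhedron $\cP=\{x\in\R^n\mid Ax\le b\}$, and let $a_i$ be the rows of $A$. Redundant inequalities and implicit equalities are allowed. For a set $J$ of row indices put
\[
M_J=\{x\in\R^n\mid a_ix=b_i \text{ for all } i\in J\},\qquad M_\emptyset=\R^n .
\]
The faces of $\cP$ are the nonempty sets $\cP\cap M_J$ (see \cite[Section 8.3]{schrijver}), so $\cP$ counts as a face. The symbols $\le$ and $<$ between faces mean inclusion and proper inclusion, $\cA(F)$ is the affine hull of $F$, and $F^\circ$ is its relative interior. Every face satisfies $F=\cP\cap\cA(F)$, so $K<F$ implies $\dim K<\dim F$.

For $e\in\cP$ let $I(e)=\{i\mid a_ie=b_i\}$. The smallest face containing $e$ is $K_e=\cP\cap M_{I(e)}$. The inequalities outside $I(e)$ are strict near $e$, so
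\begin{equation}\label{eq:hull}
\cA(K_e)=M_{I(e)}\qquad\text{and}\qquad e\in K_e^\circ .
\end{equation}
No other face has $e$ in its relative interior, because a linear function that attains its maximum over a convex set at a relative interior point is constant on that set.

Our purpose is to give short proofs of Theorems 1.1--1.4 of Stromberg \cite{stromberg}, which keep their numbers here. They rest on the following notion from that paper.

\begin{definition}
Let $F$ be a face containing $e$, and let $\pi_F$ be the orthogonal projection of $p$ onto $\cA(F)$. There is an \emph{escape} from $e$ along $F$ if $\pi_F\ne e$ and $e+t(\pi_F-e)\in\cP$ for some $t\in(0,1]$. The escape itself is the point given by the largest such $t$.
\end{definition}

If $\pi$ is the projection of $p$ onto any affine subspace through $e$, then
\begin{equation}\label{eq:pyth}
\|e+t(\pi-e)-p\|^2=\|\pi-p\|^2+(1-t)^2\|\pi-e\|^2 .
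\end{equation}
An escape is therefore strictly closer to $p$ than $e$ is. All the work lies in the converse, which we prove directly in its sharpest form.

\begin{lemma}\label{le:main}
Let $e\in\cP$, and suppose that some point of $\cP$ is strictly closer to $p$ than $e$ is. Then there is an escape from $e$ along a face $F$ with $\dim F\le\dim K_e+1$.
\end{lemma}

\begin{proof}
Translate so that $e=0$, and let $B$ be the matrix with rows $a_i$, $i\in I(e)$. The cone $\{x\mid Bx\le0\}$ contains $\cP$ and coincides with it near $0$. A closer point $z\in\cP$ satisfies $2p\cdot z>\|z\|^2$, so a positive multiple of $z$ solves
\begin{equation}\label{eq:system}
Bx\le 0,\qquad p\cdot x=1 .
\end{equation}
Choose a solution $x$ for which $Bx$ has as many zero entries as possible. Let $L$ be the common null space of the rows giving these zeros, so that $x\in L$. We claim that
\begin{equation}\label{eq:key}
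By=(p\cdot y)\,Bx\qquad\text{for all } y\in L .
\end{equation}
Put $w=y-(p\cdot y)x$. Then $w\in L$ and $p\cdot w=0$, so moving along the line $x+sw$ preserves both the equation in \eqref{eq:system} and the zero entries of $Bx$. If $Bw\neq0$, some negative entry varies along this line. The $s$ of least absolute value at which a negative entry reaches zero then gives a solution of \eqref{eq:system} with more zeros than $x$ has. Hence $Bw=0$, which is \eqref{eq:key}.

Let $q$ be the orthogonal projection of $p$ onto $L$. Since $q\cdot x=p\cdot x=1$, we have $q\ne0$. Since $p\cdot q=\|q\|^2$, taking $y=q$ in \eqref{eq:key} gives
\[
Bq=\|q\|^2Bx\le0 .
\]
So the face $F=\cP\cap L$ contains $tq$ for all small $t\ge0$. Thus $q\in\cA(F)\subset L$, which gives $\pi_F=q$, and there is an escape along $F$. Finally, \eqref{eq:key} shows that $B$ has rank at most one on $L$, so by \eqref{eq:hull}
\[
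\dim F\le\dim L\le\dim\ker B+1=\dim K_e+1 .\qedhere
\]
\end{proof}

Sliding along a line until one more constraint becomes tight is a classical device. It is the usual way to produce a basic feasible solution of a linear program, and versions of it appear in elementary proofs of Minkowski's theorem that polyhedral cones are finitely generated \cite{kaibel,mr}. Here it is used once, perpendicular to $p-e$, and the resulting identity \eqref{eq:key} gives both the feasibility of the projection and the bound on the dimension.

For $p\notin\cP$, call $e\in\cP$ \emph{$p$-visible} when the open segment $(e,p)$ misses $\cP$. Visible points of general convex sets were studied by Deutsch, Hundal and Zikatanov, who noted that nearest points are visible \cite[Lemma 3.1]{dhz}.

\begin{theorem}\label{th:visible}
Suppose that $p$ lies in $\cA(\cP)$ but not in $\cP$. Then $e\in\cP$ minimizes the distance to $p$ over $\cP$ exactly when $e$ is $p$-visible and has no escape along any proper face containing it.
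\end{theorem}

\begin{proof}
By \eqref{eq:pyth} and Lemma \ref{le:main}, $e$ is a minimizer exactly when it has no escape along any face, $\cP$ included. Here $\pi_{\cP}=p\notin\cP$, so having no escape along $\cP$ means that $(e,p)$ misses $\cP$.
\end{proof}

The lemma makes no assumption about $\cA(\cP)$, so the general case needs no reduction to the preceding one.

\begin{theorem}\label{th:general}
For arbitrary $p\in\R^n$ and $\cP$ of any dimension, $e\in\cP$ minimizes the distance to $p$ over $\cP$ exactly when it has no escape along any face containing it, $\cP$ included.
\end{theorem}

\begin{proof}
An escape is a closer point by \eqref{eq:pyth}, and a closer point yields an escape by Lemma \ref{le:main}.
\end{proof}

Write $\mathcal F_1(K)$ for the set of faces $G>K$ with $\dim G=\dim K+1$.

\begin{theorem}\label{th:codim}
Let $K<F$ be faces and let $e\in K^\circ$. If $e$ has an escape along $F$, then it has one along $K$ or along some $G\in\mathcal F_1(K)$. When $F$ is a proper face of $\cP$, so is $G$.
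\end{theorem}

\begin{proof}
We have $K=K_e$, and the given escape is closer to $p$ than $e$ is. Lemma \ref{le:main} gives an escape along a face $G\ge K$ with $\dim G\le\dim K+1$, so $G=K$ or $G\in\mathcal F_1(K)$. The last assertion follows from $\dim K+1\le\dim F$.
\end{proof}

The only earlier proofs of these three statements known to us are those of \cite{stromberg}. There the first is derived from a monotonicity lemma for paths of visible points and an analysis of minimal faces. The second follows by passing to the affine hull, and the third takes a further argument with half-balls, subsequences and connectedness. A proof can also be assembled from textbook results. One treats the case $e\ne\pi_{K_e}$ separately, applies Minkowski's theorem to the tangent cone modulo its lineality space, matches the extreme rays with the members of $\mathcal F_1(K_e)$, and computes the projection for an improving ray. The proof of Lemma \ref{le:main} needs neither the case distinction nor any structure theorem for cones. It also does without Farkas' lemma, separation and the existence of a nearest point.

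We turn to the algorithms of \cite{stromberg}, restated with index sets and in slightly greater generality.

\begin{definition}
An \emph{enumeration scheme} assigns to each face $K$ a finite, possibly empty, list $\cE_K$ of index sets $J$ with $K\subset M_J$. The scheme is \emph{complete} if for every $K$ and every $G\in\mathcal F_1(K)$, including $G=\cP$ when this occurs, some $J\in\cE_K$ has $M_J=\cA(G)$.
\end{definition}

\begin{definition}
For $e\in\cP\cap M_J$, let $\pi$ be the projection of $p$ onto $M_J$. Put $\ESC(J,e)=e+t_0(\pi-e)$, where $t_0$ is the largest number in $[0,1]$ for which this point lies in $\cP$.
\end{definition}

When $M_J=\cA(F)$ for a face $F$, we have $\ESC(J,e)\ne e$ exactly when there is an escape from $e$ along $F$.

\begin{algorithm}\label{al:main}
Fix an enumeration scheme and start from any $e\in\cP$.
\begin{enumerate}
\item[(a)] If $\ESC(I(e),e)\ne e$, replace $e$ by this point and repeat (a).
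\item[(b)] Otherwise look for the first $J\in\cE_{K_e}$ with $\ESC(J,e)\ne e$. If there is one, replace $e$ by $\ESC(J,e)$ and return to (a). If there is none, stop.
\end{enumerate}
\end{algorithm}

\noindent\textit{Remark 1.}
Algorithm 1.1 of \cite{stromberg} is a special case. There $\cP$ is full-dimensional, $p\notin\cP$, the start is $p$-visible, and the search in (b) is made only when the rows in $I(e)$ have rank greater than one. This amounts to giving each facet the empty list, so that the scheme omits $G=\cP$. The omission does not affect termination, but it can make the output wrong, as Section \ref{se:stop} shows. Giving each facet the list with the single entry $J=\emptyset$ makes that scheme complete.

\begin{theorem}\label{th:finite}
Let $\cP$ have dimension $d$ and $f$ faces. With any enumeration scheme, Algorithm \ref{al:main} stops after visiting at most $(d+1)f$ points. If the scheme is complete, the last of these minimizes the distance to $p$ over $\cP$.
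\end{theorem}

\begin{proof}
Call $e$ \emph{stable} if $e=\pi_{K_e}$. There are at most $f$ stable points, and by \eqref{eq:pyth} no point is visited twice.

Suppose that $e$ is unstable. By \eqref{eq:hull}, step (a) moves it toward $\pi_{K_e}$, to a point $e'\in K_e$. If $K_{e'}=K_e$, then $e'\in K_e^\circ$, so the maximality of $t_0$ forces $t_0=1$ and $e'$ is stable. Otherwise $\dim K_{e'}<\dim K_e$. Since vertices are stable, a run of consecutive unstable iterates has length at most $d$ and is followed by a stable one. This gives the bound.

With a complete scheme, the final point $e$ has no escape along $K_e$ or any member of $\mathcal F_1(K_e)$. It is a minimizer by Lemma \ref{le:main}.
\end{proof}

\noindent\textit{Remark 2.}
This count is the standard termination argument for active-set methods, as used by Wolfe \cite{wolfe} and by Lawson and Hanson \cite[Chapter 23]{lh}. The word ``stable'' is borrowed from \cite{fkv}. The count replaces the induction on codimension and the recursive bound in \cite{stromberg}.

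\section{Experiments}

The two computations below are exact and can be checked by hand. Nothing in Section 1 depends on them.

\subsection{A Degenerate Vertex}

Let $\cP=\{x\in\R^3\mid Bx\le0\}$, where
\[
Bx=(x_1-x_3,\ -x_1-x_3,\ x_2-x_3,\ -x_2-x_3),
\]
and take $e=0$ and $p=(3,0,1)$. The point $x=\frac14(1,1,1)$ solves \eqref{eq:system}, with $Bx=(0,-\frac12,0,-\frac12)$. No solution has more zeros, since any three rows of $B$ are independent. The space $L$ is spanned by $(1,1,1)$, so $q=\frac43(1,1,1)$ and $\|q\|^2=\frac{16}{3}$. In agreement with \eqref{eq:key}, we find $Bq=(0,-\frac83,0,-\frac83)$, and $q$ is an escape along an edge. There is no escape along $K_e=\{0\}$, so the term $+1$ in Lemma \ref{le:main} cannot be dropped.

\subsection{The Stopping Rule}\label{se:stop}

Let $\cP\subset\R^2$ be given by $x_2-x_1\le0$ and $-x_2\le0$, in that order, and take $p=(3,-1)$. The system is irredundant, $\cP$ is full-dimensional, and the vertex $(0,0)$ is $p$-visible. Start at this vertex and give it the list $\{1\},\{2\}$, which is the simple enumerator of \cite{stromberg}.

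The first escape runs along the edge $x_1=x_2$ and reaches $(1,1)$, the projection of $p$ onto that edge. This point is stable and only one constraint is tight there, so the algorithm as printed in \cite{stromberg} stops. The nearest point, however, is $(3,0)$. Theorem \ref{th:visible} is not contradicted, because $(1,1)$ is not $p$-visible: an escape need not preserve visibility. With the repair of Remark 1 the run continues as in Table \ref{ta:run}.

\begin{table}[h!]
\centering
\begin{tabular}{|c|l|c|}
\hline
\textbf{Iterate} & \textbf{Reached by} & \textbf{Squared distance}\\ \hline
$(0,0)$ & start & $10$\\ \hline
$(1,1)$ & step (b), $J=\{1\}$ & $8$\\ \hline
$(2,0)$ & step (b), $J=\emptyset$ & $2$\\ \hline
$(3,0)$ & step (a) & $1$\\ \hline
\end{tabular}
\caption{The Run with a Complete Scheme}\label{ta:run}
\end{table}

\end{document}
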